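# A Linear-Time Template Discovery Algorithm for Constants of at Least Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover an unknown regular pattern from $N$ strings that it generates independently. The variables receive nonempty strings of arbitrary preassigned lengths, each substituted character has conditional probability at most $1/c$, and each generated string has length at most $L$. We assume that the constants between variables have length at least $(1+O(1/N))\log_c L+O(1)$. For $c>2$, we give a deterministic linear-time algorithm which, given $c$ and $L$, returns the whole pattern. The constants may be repeated, nested or periodic, and a small fraction of the input may be corrupted. For $m$ variables and any fixed $\eta>0$, the error probability is $O(m((1+\eta)\theta)^N)$ with $\theta\le 2/c$. If $c\ge3$ and the substituted strings have length at least two, then $\theta=2/c-1/c^2$, and this base is optimal. If the constants satisfy an aperiodicity condition, every $c>1$ is allowed and the optimal base is $1/c$. We also show that, for bounds of this form on general constants, neither the condition $c>2$ nor the leading term $\log_c L$ can be relaxed.

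## 1 Introduction

Many text files are produced by inserting variable contents into a fixed frame. Web pages and system logs are familiar examples. To extract the contents, we first have to learn the frame from the files.

For arbitrary strings, finding a longest common subsequence is NP-hard [7]. Ikeda, Yamada and Hirokawa [5] therefore assumed that the strings come from a regular pattern by random substitution, and asked for the set of its constants. They called this the *template discovery problem* and gave a linear-time algorithm based on substring frequencies.

Their main theorem assumes independent characters of probability at most $1/c$, and that no constant is contained in another. For $N$ strings and shortest constant length $l_0$, it states an error bound which is the sum of $c^{-l_0}$, $3c^{-N}$ and a term depending on substring frequencies. This bound does not tend to zero as $N$ grows. The order of the constants is not found, and noise is treated only experimentally.

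Learning pattern languages goes back to Angluin [2]. Rossmanith and Zeugmann [10] learn all pattern languages from random examples, with a time bound exponential in the number of variables. Case et al. [3] learn regular patterns whose constants have one known length, from a number of examples polynomial in the number of variables and exponential in that length. These results allow short constants, but they rest on different assumptions about the distribution of examples.

The closest model to ours is that of Fu, Fu and Xue [4]. They recover a single motif planted in uniform random strings over at least four letters. They need $O(\log L)$ strings, and a motif length of at least a sufficiently large multiple of $\log L$. They allow mutations in the motif, which we do not. With many constants there is a further difficulty, since an occurrence must be assigned to the right one of several equal or overlapping constants.

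In this paper we strengthen the theorem of [5] and keep linear time. We assume nonempty substitutions, and inner constants of length at least $(1+O(1/N))\log_cL+O(1)$, where $L$ bounds the string lengths. We also assume that $c>2$ or that the inner constants begin aperiodically. The algorithm is given $c$ and $L$. Under these assumptions we obtain the following.

1. The whole pattern is recovered, with order and multiplicities, and with no condition on containment.
2. The error probability decays exponentially in $N$, with no additive term. Thus $O(\log m)$ strings suffice for $m$ variables.
3. The characters of a string may be dependent, and a small constant fraction of the strings may be replaced by an adversary.
4. The base of the exponential is optimal in the aperiodic case. It is optimal for general constants when $c\ge3$ and the substituted strings have length at least two.

We also prove that $\Omega(L)$ strings can be necessary when $c=2$. For constants of length at most $(1-\varepsilon)\log_cL$, at least $L^{\varepsilon-o(1)}$ strings can be necessary. Both bounds hold already for independent characters.

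Two ideas have close precedents. Locating a block roughly and then voting by columns is the plan of [4]. A left-to-right alignment that is never ahead of the truth, and whose delay has a geometric tail, is used by Aamand, Liu and Narayanan [1] for the deletion channel. Lemma 1 is an estimate of this kind for our model.

## 2 Preliminaries

### 2.1 Pattern Language

Let $\Sigma$ be a fixed finite alphabet. A string of length $k$ is a *$k$-gram*, and $z[i..j]$ is the substring of $z$ from position $i$ to position $j$. We write a *regular pattern* as
$$p=w_0x_1w_1\cdots x_mw_m\qquad(m\ge1),$$
where the variables $x_i$ are distinct. The *inner constants* $w_1,\dots,w_{m-1}$ are nonempty strings over $\Sigma$. The *outer constants* $w_0,w_m$ may be empty. The *template* of $p$ is the set of its constants.

### 2.2 Periods and Suffix Trees

An integer $1\le\pi\le|z|$ is a *period* of $z$ if $z[y]=z[y+\pi]$ whenever both sides exist. Two facts follow directly from the definition.

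- **(P1)** If $z$ occurs in a string at two positions at distance $\pi$, where $1\le\pi\le|z|$, then $\pi$ is a period of $z$.
- **(P2)** If two intervals of a string have period $\pi$ and share at least $\pi$ positions, then their union has period $\pi$.

By (P2), an interval with period $\pi$ lies in a unique maximal such interval, its *$\pi$-run*. The characters just before and after the run, when they exist, are its *left break* and *right break*.

We use three standard tools on a word RAM. Cutting a suffix tree [8] at depth $k$ assigns integer names to all $k$-grams of a text in linear time. The leftmost occurrence of $w$ after a given position is found in time linear in $|w|$ plus the length scanned [6]. Among $N$ items, those occurring more than a fixed fraction of the time are found with $O(N)$ equality tests [9].

## 3 Template Discovery Problem

Fix $c>1$ and put $\rho=1/c$.

**Definition 1.** Let $r\ge1$. A *$(c,r,L)$-sample* of $p$ is a list of $N$ independent random strings, each of the form $w_0u_1w_1\cdots u_mw_m$, with the following properties.

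- The lengths $|u_i|\ge r$ are fixed in advance. They may differ between variables and between strings. Each string has length at most $L$.
- Given all earlier characters of its string, each character of each $u_i$ takes any particular value with probability at most $\rho$.

The second condition is in the style of Santha and Vazirani [11]. It covers the independent characters of [5] and Markov chains with transition probabilities at most $\rho$. By the chain rule, given any prefix of a string,
$$\Pr[\,t\text{ specified later substituted positions hold specified characters}\,]\le\rho^t.\tag{1}$$
Random lengths that are independent of the characters are covered by conditioning. We exclude empty substitutions, because a variable that is always erased leaves no trace.

**Definition 2.** The *ordered template discovery problem* is to output $p$, up to renaming variables, from $c$, $L$ and a $(c,r,L)$-sample. At *noise rate* $\nu$, an adversary may first inspect the sample and replace at most $\nu N$ strings arbitrarily. The other strings are *genuine*.

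The algorithm is not given $m$, $r$, the substitution lengths or the character distributions. Without noise, $L$ can be read from the input.

## 4 Template Discovery with Anchored Voting

In this section we find the constants from left to right. We first show that a random sample is unlikely to mislead a vote, and then give the algorithm.

Fix $\eta>0$. Let $H$ be the binary entropy function and $\alpha=1/(1-\rho)$. Choose a rational $\tau\in(0,1/25]$ and then an integer $D$ such that
$$2^{H(12\tau)}c^{12\tau}\le1+\eta,\qquad 2\alpha\rho^D\le(\rho/4)^{6/\tau}.\tag{2}$$
Both depend only on $c$ and $\eta$. The second inequality implies $D\ge6/\tau$ and $\rho^{2D}\le1-\rho$. Put
$$k=\lceil(1+D/N)\log_cL\rceil+6D,\qquad \lambda=L\rho^k\le\rho^DL^{-D/N}.$$
Throughout this section we assume
$$|w_i|\ge(1+D/N)\log_cL+13D\qquad(1\le i<m).\tag{3}$$
In particular, inner constants have length at least $k+6D$.

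Call a string *aperiodic* if no substring of length $4D$ within its first $6D$ characters has a period at most $2D$. We treat two settings.

- **Setting I.** $c>2$, and $\theta=\max\{2\rho-\rho^2,\ \beta_r\}$, where $\beta_r=\rho^r+\sum_{d=1}^r\rho^d$.
- **Setting II.** All inner constants are aperiodic, and $\theta=\rho$.

In Setting I, $\beta_{r+1}-\beta_r=\rho^r(2\rho-1)<0$, so $\theta\le\beta_1=2/c<1$. If $c\ge3$ and $r\ge2$, then $\beta_r\le\rho+2\rho^2\le2\rho-\rho^2$, so $\theta=2/c-1/c^2$.

First, we compare the true positions of the constants with their leftmost positions. Take one generated string and delete its outer constants, leaving $s=u_1w_1\cdots w_{m-1}u_m$. For $i<m$, let $b_i$ be the true starting position of $w_i$, and put $b_m=|s|+1$. These positions are not random.

Put $e_1=2$. For $i<m$, let $f_i$ be the leftmost start of $w_i$ at or after $e_i$, and put $e_{i+1}=f_i+|w_i|+1$. By induction, $e_i\le f_i\le b_i$. Define the *delay* $\Delta_i=b_i-f_i$, with $\Delta_0=0$. Then
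$$b_i-e_i=|u_i|-1+\Delta_{i-1}\qquad(1\le i\le m).\tag{4}$$

Let $G_i$ be the event that $\Delta_0,\dots,\Delta_{i-1}\le k$. A $k$-gram $g$ *occurs at shift $d\ge1$ in stage $i$* if $b_i-d\ge e_i$ and $g$ starts at $b_i-d$. Let $q_i(g,d)$ be the probability that this happens and $G_i$ holds.

**Lemma 1.** *In either setting, $q_i(g,d)\le\rho^{\min(d,k)}$ for all $i,g,d$. Moreover, $G_m$ fails with probability at most $\lambda$.*

*Proof.* We prove the first claim by induction on $i$, together with
$$\Pr[G_i\text{ and }\Delta_{i-1}\ge t]\le\rho^{t-1}\qquad(t\ge1).\tag{5}$$
For $i=1$, (5) is trivial. Assume (5) for $i$, and put $v=|u_i|$.

If $d<v$, an occurrence at shift $d$ prescribes $\min(d,k)$ characters of $u_i$, and (1) applies.

Let $d\ge v$. By (4), the occurrence requires $\Delta_{i-1}\ge d-v+1$. On $G_i$ this forces $d-v<k$. The occurrence starts $d-v$ positions before $u_i$, so it prescribes $\min(v,k-d+v)$ characters of $u_i$. Both $G_i$ and $\Delta_{i-1}$ are determined by the characters before $u_i$. Hence (1) and (5) give
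$$q_i(g,d)\le\rho^{d-v}\rho^{\min(v,k-d+v)}=\rho^{\min(d,k)}.$$

Now let $i<m$. If $\Delta_i=d\ge1$, then $w_i[1..k]$ occurs at shift $d$. Therefore
$$\Pr[G_i\text{ and }\Delta_i=d]\le\rho^{\min(d,k)}.\tag{6}$$
To obtain (5) for $i+1$, we sum (6) over $t\le d\le k$. In Setting I the sum is at most $\rho^t/(1-\rho)\le\rho^{t-1}$.

In Setting II, only periods $d$ of $w_i$ contribute, by (P1). If $d<d'\le k$ are periods, then
$$w_i[y]=w_i[y+d']=w_i[y+d'-d]\qquad(1\le y\le6D),$$
because $|w_i|\ge k+6D$. Aperiodicity gives $d'-d>2D$. The sum is therefore at most $\rho^t/(1-\rho^{2D})\le\rho^{t-1}$. This completes the induction.

Finally, on $G_i$, equation (4) leaves fewer than $|u_i|$ possible values of $\Delta_i$ above $k$. By (6), $G_m$ fails with probability at most $\sum_i|u_i|\rho^k\le\lambda$. ∎

Call $g$ *early* in stage $i$ of a generated string if it occurs there at a shift greater than $D$. Next, we show that no $k$-gram is early in many strings.

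**Lemma 2.** *Let $N\ge3/\tau$. Except with probability $(\alpha m+1)\rho^N$, the following holds.*

**(A)** *In each stage, each $k$-gram is early in at most $2\tau N/3$ generated strings.*

*Proof.* Put $h=\lfloor\tau N/3\rfloor+1$. Then $2\le h\le N$ and $\tau N/6\le h-1\le\tau N/3$. If (A) fails, one of two things happens. Either $G_m$ fails in $h$ strings, or there are $i$, $g$ and a set $J$ of $h$ strings in which $G_i$ holds and $g$ is early in stage $i$. By Lemma 1 and (2), the first event has probability at most $2^N\lambda^h\le\rho^N$.

For the second, fix $i$ and $J$, and write $q^{(j)}$ for the function $q_i$ of string $j$. By independence, the probability is at most
$$\sum_g\ \sum_{(d_j)_{j\in J},\ d_j>D}\ \prod_{j\in J}q^{(j)}(g,d_j).$$
Only one $k$-gram starts at a given position, and no shift exceeds $L$. With Lemma 1, this gives
$$\sum_gq^{(j)}(g,d)\le1,\qquad\sum_{d'\ge d}q^{(j)}(g,d')\le\alpha\rho^d+\lambda.$$
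Group the terms by an index attaining the smallest shift $d$. Use the second inequality for the other indices, and then the first for this index. The sum is at most
$$h\sum_{d=D+1}^{L}(\alpha\rho^d+\lambda)^{h-1}\le h\left(\alpha(2\alpha\rho^D)^{h-1}+L(2\lambda)^{h-1}\right).$$
Since $D(h-1)/N\ge1$, we have $L(2\lambda)^{h-1}\le(2\rho^D)^{h-1}$. By (2), the bound is thus at most $2\alpha N(\rho/4)^N$. There are at most $m2^N$ choices of $(i,J)$, and $2N\le2^N$. Their total contribution is at most $\alpha m\rho^N$. ∎

Next, we estimate accidental agreement at the ends of a constant. This is where $\theta$ arises. Runs are taken in the string without its outer constants.

**Lemma 3.** *Except with probability $(6D+2)cm((1+\eta)\theta)^N$, each event below occurs in fewer than $(1-12\tau)N$ generated strings. Here $i$, $\sigma\in\Sigma$ and $\pi\le2D$ range over all applicable values, and (B2) and (B3) are included only in Setting I.*

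- **(B1)** *The first character of $u_i$ is $\sigma$. Likewise for its last character.*
- **(B2)** *The $\pi$-run containing the first $\pi$ true positions of the inner constant $w_i$ has left break $\sigma$. Likewise for the last $\pi$ positions and the right break.*
- **(B3)** *The inner constant $w_i$ has period $\pi$, and the $\pi$-run containing its true occurrence is longer than $w_i$.*

*Proof.* We first bound each event in one string by $\theta$. For (B1) the bound is $\rho$.

For (B2), let the adjacent substituted string have length $v\ge r$. A break $\sigma$ at distance $d\le v$ from $w_i$ prescribes $d$ substituted characters. A more distant break prescribes all $v$ of them. By (1), the probability is at most $\beta_v\le\beta_r$.

For (B3), the left neighbour of $w_i$ fails to continue the period with probability at least $1-\rho$. Given this, so does the right neighbour. The probability is therefore at most $2\rho-\rho^2$.

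Group together the events that differ only in $\sigma$. There are at most $(6D+2)m$ groups, and within one string the events of a group are disjoint. Put $M=\lceil(1-12\tau)N\rceil$. A given set of $M$ strings shares an event of a given group with probability at most $\theta^{M-1}$, as we see by conditioning on its first string. Since $\rho\le\theta\le1$, inequality (2) gives
$$\binom NM\theta^{M-1}\le c\,2^{H(12\tau)N}\theta^{(1-12\tau)N}\le c((1+\eta)\theta)^N.$$
A union bound over the groups finishes the proof. ∎

The main algorithm is shown in Fig. 1. It keeps a pointer $e^{(j)}$ in each input string $j$.

```
function Pattern(S: sample): pattern
begin
  first := Grow rightwards from the left ends of the strings;
  last  := Grow leftwards from their right ends;
  delete |first| leading and |last| trailing characters of each string;
  e(j) := 2 for all j;   P := first · (new variable);
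  while Scan() succeeds do
    g := Select();
    w := Extend(g);
    P := P · w · (new variable);
    for all j do
      f := leftmost start of w in string j at or after e(j);
      e(j) := f + |w| + 1;      {infinity if there is no such start}
    end;
  end;
  return(P · last);
end;
```
**Fig. 1.** Pattern discovery by anchored voting

A *quorum* is a set of at least $(1-6\tau)N$ input strings. The four routines are as follows.

**Grow.** Align the strings at given marked positions, ignoring unmarked strings. Read the columns outwards from the marks. In each direction, stop at the first column in which no character is held by a quorum. Return the characters held by quorums in the columns passed.

**Scan.** For $t=0,1,\dots$, read the $k$-gram at $e^{(j)}+t$ in every string that still has one. Succeed at the first $t$ at which some $k$-gram $g_0$ has been read in at least $(1-\tau)N$ strings. Fail if the strings run out first. On success, the *window* of string $j$ consists of its $k$-grams starting at $e^{(j)},\dots,e^{(j)}+t+D$. Let $\mathrm{pos}_j(g)$ be the first start of $g$ in this window, or $\infty$ if there is none.

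**Select.** Let $C$ be the set of $k$-grams lying in more than $N/2$ windows. While $|C|\ge8(D+1)$, hold a round of elimination, in the spirit of Nanson's voting rule. Each string nominates the first $\lfloor|C|/4\rfloor$ distinct members of $C$ in its window, or all of them if there are fewer. Only members with more than $N/2$ nominations stay in $C$.

After the rounds, return any $g\in C$ such that
$$\#\{j:\mathrm{pos}_j(g)>\mathrm{pos}_j(g')+D\}\le3\tau N\quad\text{for every }g'\in C.\tag{7}$$

**Extend.** Put $z=g[D+1..5D]$. Whenever $\mathrm{pos}_j(g)$ is finite, mark the occurrence of $z$ starting at $\mathrm{pos}_j(g)+D$.

1. If $z$ has no period at most $2D$, return the result of Grow from these marks.
2. Otherwise, let $\pi$ be its least period, and take the $\pi$-runs containing the marked occurrences. If a quorum has the same left break, move the marks to the left breaks and return the result of Grow. Failing that, try the right breaks in the same way.
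3. If both tests fail, return a shortest string that is the run in more than $6\tau N$ input strings.

The algorithm reports failure if an instruction cannot be carried out. We now show its correctness.

**Theorem 1.** *Fix $c>1$ and $\eta>0$, and choose $\tau,D$ by (2). Let $p$ be a regular pattern with $m$ variables satisfying (3), and assume Setting I or II. On any $(c,r,L)$-sample of size $N$ with noise rate $\tau/3$, `Pattern` outputs $p$ except with probability at most*
$$K\,m\,((1+\eta)\theta)^N,$$
*where $K$ depends only on $c$ and $\eta$.*

*Proof.* Take $K=\max\{c^{3/\tau},\ \alpha+1+(6D+2)c\}$. For $N<3/\tau$ the bound is at least 1. Otherwise, it suffices to show that the output is correct whenever the conclusions of Lemmas 2 and 3 hold for the sample before corruption.

(1) *Growing.* Suppose that a quorum of genuine strings is marked at the same position of the true occurrence of an inner constant $w$. Two quorums intersect, so Grow reads every column of $w$ correctly. A quorum agreeing in the next column, on either side, would contain at least $(1-12\tau)N$ of these genuine strings. This is excluded by (B1), so Grow returns $w$.

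The same argument at the ends of the strings shows that $w_0$ and $w_m$ are found.

Assume now that $w_1,\dots,w_{i-1}$ have been found. In each genuine string, the pointer is then the position $e_i$ defined above. Write $b^{(j)}$ for the position $b_i$ in string $j$. In steps (2)–(4), let $i<m$, $w=w_i$ and $g^*=w[1..k]$.

(2) *Scanning.* Every genuine string contains $g^*$ at or after its pointer, so Scan succeeds. Call a string *covered* if it is genuine, $g_0$ was read in it, and $g_0$ is not early in it. By (A), at most $\tau N+\tau N/3+2\tau N/3=2\tau N$ strings are not covered. In a covered string, $b^{(j)}-D\le e^{(j)}+t$. Its window therefore reaches $b^{(j)}$, and
$$\mathrm{pos}_j(g^*)\le b^{(j)}.\tag{8}$$
In particular, $g^*$ belongs to the initial set $C$.

(3) *Selecting.* Consider a round with $g^*\in C$. By (A) and counting, at most $8\tau N$ genuine strings have more than $|C|/8$ early members of $C$. In every other covered string, a member preceding $g^*$ is early or starts at one of the $D$ positions just before $b^{(j)}$. The rank of $g^*$ there is at most
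$$|C|/8+D+1\le|C|/4.$$
Thus $g^*$ receives at least $(1-10\tau)N>N/2$ nominations, and it survives every round.

If string $j$ is covered and $g'$ is not early in it, then $\mathrm{pos}_j(g^*)\le\mathrm{pos}_j(g')+D$ by (8). Hence $g^*$ satisfies (7), and Select returns some $g$.

Call a covered string *good* if $g$ is not early in it and $\mathrm{pos}_j(g)\le\mathrm{pos}_j(g^*)+D$. By (A) and (7), at most $2\tau N+\tau N+3\tau N=6\tau N$ strings are not good. The good strings thus form a quorum, and they satisfy $|\mathrm{pos}_j(g)-b^{(j)}|\le D$.

(4) *Extending.* In a good string, the marked copy of $z$ starts between $0$ and $2D$ positions after $b^{(j)}$. It therefore lies within the first $6D$ characters of the true $w$.

(4-1) Suppose $z$ has no period at most $2D$. This always holds in Setting II. By (P1), applied inside $w$, all good strings are marked at the same position of $w$. By step (1), Extend returns $w$.

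(4-2) Suppose $z$ has least period $\pi\le2D$. Any two of the marked intervals, viewed inside $w$, share at least $2D$ positions. By (P2), they all lie in one $\pi$-run $Q$ of $w$.

If $Q$ is not a prefix of $w$, all good strings have the same left break at the same position of $w$. The left test succeeds, and step (1) applies. If $Q$ is a prefix of $w$, the left test fails. Indeed, its success would give at least $(1-12\tau)N$ good strings sharing an event (B2).

The right test behaves symmetrically. So $w$ is returned by one of the tests unless $Q$ is all of $w$, and in that case both tests fail.

In this last case, the run of every good string contains $w$. By (B3), fewer than $(1-12\tau)N$ of these runs are longer than $w$. Hence more than $6\tau N$ of them equal $w$. Any run shared by more than $6\tau N$ strings is the run of some good string, and so contains $w$. Thus Extend again returns $w$.

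(5) *Termination.* Let $i=m$. In a genuine string, every $k$-gram at or after the pointer has shift at least $k>D$. By (A), it is read in at most $2\tau N/3+\tau N/3<(1-\tau)N$ input strings. So Scan fails, and the output is $p$. ∎

Choose $\eta$ with $(1+\eta)\theta<1$. Then, subject to (3), $N=O(\log(m/\delta))$ strings give error at most $\delta\le1/2$. For $N\ge\log_cL$, condition (3) asks for no more than $|w_i|\ge\log_cL+14D$.

Next, we bound the running time.

**Theorem 2.** *For fixed $c$ and $\eta$, `Pattern` can be implemented deterministically in worst-case time $O(n)$, where $n$ is the input length, while retaining the guarantee of Theorem 1.*

*Proof.* It suffices to bound the time when the conclusions of Lemmas 2 and 3 hold. A clock can then stop every other execution after $O(n)$ steps.

We first name all $k$-grams. For each position, we record the previous occurrence of its $k$-gram in the same string. This tells us in constant time whether an occurrence is the first in a window. We also tabulate the ends of all $\pi$-runs for $\pi\le2D$. This preprocessing takes $O(Dn)$ time. Counters are indexed by names and are reset after use.

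Consider a stage $i<m$ whose scan stops at $t$. The scan costs $O(N(t+D))$, and initially $|C|\le2(t+D+1)$. Each string keeps the ordered list of members of $C$ in its window. A round then costs $O(N|C|)$. It at least halves $C$, since there are at most $N|C|/4$ nominations. All rounds together cost $O(N(t+D))$, and testing (7) costs $O(ND^2)$.

A run is determined by its length and its first $\pi$ characters, so two runs are compared in constant time. With [9], Extend therefore costs $O(N|w_i|)$. Since $D$ is constant, the stage costs $O(Nt+N|w_i|)$ apart from moving the pointers.

More than half of the strings are genuine, so $\sum_iN|w_i|=O(n)$. Before offset $t$, the $k$-gram $g^*$ had been read in fewer than $(1-\tau)N$ strings. Hence more than $2\tau N/3$ genuine pointers advance by at least $t$ in this stage. Pointers never move back, so the terms $Nt$ sum to $O(n/\tau)$.

All pointer moves cost $O(n+\sum_iN|w_i|)$ by [6]. The final scan costs $O(n)$ if exhausted strings are dropped from its list. ∎

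## 5 Lower Bounds

In this section we show that the bounds above are limits of the problem itself. The results apply to all algorithms, including randomized ones with unlimited time, and they use no noise. We use Le Cam's standard two-point identity: with equal priors, the best test between laws $P$ and $Q$ errs with probability
$$\tfrac12\sum_y\min(P(y),Q(y))=\tfrac12\bigl(1-\mathrm{TV}(P,Q)\bigr).$$
Let $\mu$ be a distribution on $\Sigma$ whose largest probability is $\mu(\mathtt a)=\rho$.

### 5.1 Error Probability

**Theorem 3.** *Let $m\ge2$ and $l,r\ge1$. Take $v_0,v_1,\vartheta$ and the integer $R$ from any row below.*

| | Conditions | $v_0$ | $v_1$ | $\vartheta$ |
|---|---|---|---|---|
| (a) | $w\in\Sigma^l$, $R=2$ | $w$ | $w\mathtt a$ | $\rho$ |
| (b) | $c\ge2$, $R=2$ | $\mathtt a^l$ | $\mathtt a^{l+1}$ | $2\rho-\rho^2$ |
| (c) | $c\ge2$, $\mathtt b\ne\mathtt a$, $\mu(\mathtt b)=\rho$, $R\ge2c$ | $\mathtt b\mathtt a^l$ | $\mathtt a^l\mathtt b$ | $\frac1{c-1}-\frac2R$ |

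*Put $L=(m-1)(l+2r+R)$. For every algorithm, there are a pattern with $m$ variables and inner constants in $\{v_0,v_1\}$, and a $(c,r,L)$-sample of it with independent characters of law $\mu$, on which the error probability is at least*
$$1-(1-\vartheta^N/2)^{m-1}.$$

*Proof.* Each string consists of $m-1$ blocks of length $l+2r+R$. Choose independent uniform types $\xi_1,\dots,\xi_{m-1}\in\{0,1\}$, common to all strings. Given the types, all blocks are independent. A block of type $\xi$ has law $P_\xi$: we draw its characters from $\mu$ and overwrite an independently chosen interval by $v_\xi$. At least $r$ characters are left on each side.

Suppose a measure of mass at least $\vartheta$ lies below both $P_0$ and $P_1$. Its $N$-fold product lies below both product laws, so the best guess of one type errs with probability at least $\vartheta^N/2$. The posterior law of the types is a product. All types are therefore guessed correctly with probability at most $(1-\vartheta^N/2)^{m-1}$. The pattern determines the types, and by averaging we may fix the types and all planting positions. It remains to find such a measure.

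(a) Plant both strings at position $r+1$. Restrict $P_0$ to the event that $\mathtt a$ follows the planted $w$. This measure equals $\rho P_1$.

(b) Plant $v_0$ at $r+2$. Plant $v_1$ at $r+1$ or $r+2$ with equal probability. Restrict $P_0$ to the event that a neighbour of the planted $v_0$ is $\mathtt a$. The mass is $2\rho-\rho^2$, and on this event $P_1\ge(c/2)P_0\ge P_0$.

(c) Plant either string at $r+i$, with $i$ uniform in $\{1,\dots,R\}$. Let $P_{i,t}$ be the law of a block with $\mathtt b\mathtt a^{l+t}\mathtt b$ planted at $r+i$. Consider the measure
$$\frac1R\sum_{t\ge0}\ \sum_{i=1}^{R-t-1}\rho^{t+1}P_{i,t}.$$
Under $P_0$, its $(i,t)$ term is the contribution of the event that $v_0$ is planted at $r+i$ and followed by $\mathtt a^t\mathtt b$. Under $P_1$, it is the contribution of the event that $v_1$ is planted at $r+i+t+1$ and preceded by $\mathtt b\mathtt a^t$. In each case these events are disjoint, so the measure lies below both laws. Its mass is at least
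$$\sum_{t\ge0}\rho^{t+1}\Bigl(1-\frac{t+1}R\Bigr)=\frac1{c-1}-\frac{c}{(c-1)^2R}\ge\vartheta.\qquad∎$$

For large $l$, these instances satisfy (3). Row (a) with an aperiodic $w$ shows that the base $\theta$ is optimal in Setting II. Row (b) shows that it is optimal in Setting I for $c\ge3$ and $r\ge2$. In both cases, a fixed error probability in $(0,1)$ needs $(1-o(1))\ln m/\ln(1/\theta)$ strings as $m\to\infty$. Theorem 1 attains this up to a factor arbitrarily close to 1.

For every $c>2$ we have $\beta_r\to1/(c-1)$. So rows (b) and (c) together match $\theta$ in the limit of long substitutions.

For $c=2$ and $m=2$, row (c) gives error at least $\frac12(1-2/R)^N\ge\frac14$ whenever $N\le R/4$. With $l=R$ and $r=1$, this means that $\Omega(L)$ strings are necessary. A sample for $c=2$ is also a sample for every smaller $c$. Hence the condition $c>2$ in Setting I cannot be relaxed.

For $m=2$, the two candidate patterns have different templates, so the bounds also apply to the unordered problem of [5]. In particular, by row (b), no algorithm has error $O(c^{-l}+c^{-N})$ for all constants of length at least $l$.

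### 5.2 Short Constants

**Theorem 4.** *Let $l,R\ge1$, $L=1+R(l+1)$ and $\Lambda=Rc^{-l}$. In each case below, every algorithm errs with probability at least $1/4$ on some $(c,1,L)$-sample of $x_1$ or of $x_1\mathtt a^lx_2$.*

*(a) $N\le\Lambda/2$. Here the characters can be taken independent.*

*(b) $N\le e^{\Lambda}/2$ and $|\Sigma|\ge c+1$.*

*Proof.* Divide a string of length $L$ into $R$ slots of length $l$, separated and surrounded by single characters. Let $P_0$ draw all characters independently from $\mu$. This is a law for the pattern $x_1$. It suffices to give a mixture $P_1$ of admissible laws for $x_1\mathtt a^lx_2$ with $\mathrm{TV}(P_0^N,P_1^N)\le1/2$.

(a) Let $P_1$ plant $\mathtt a^l$ in a uniformly chosen slot. Then $P_1/P_0=X/\Lambda$, where $X$ counts the slots equal to $\mathtt a^l$. Under $P_0$, $X$ is binomial with mean $\Lambda$, so $X/\Lambda$ has second moment at most $1+1/\Lambda$. By the Cauchy–Schwarz inequality,
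$$\mathrm{TV}(P_0^N,P_1^N)\le\tfrac12\sqrt{(1+1/\Lambda)^N-1}\le\tfrac12\sqrt{e^{1/2}-1}<\tfrac12 .$$

(b) Let $\mu$ give equal probability to the characters other than $\mathtt a$, and let $P_1$ be $P_0$ conditioned on $X\ge1$. Then $\mathrm{TV}(P_0^N,P_1^N)\le Ne^{-\Lambda}\le1/2$.

Condition further on the first slot equal to $\mathtt a^l$, and regard this slot as the constant. The substitution lengths are now fixed. The earlier slots are independently conditioned to differ from $\mathtt a^l$, which can only lower the conditional probability that the next character is $\mathtt a$. The other characters remain equally likely, so each has conditional probability at most $1/(|\Sigma|-1)\le\rho$. Thus $P_1$ is a mixture of laws allowed by Definition 1. ∎

If $l\le(1-\varepsilon)\log_cL$, then $\Lambda\ge L^{\varepsilon-o(1)}$. Polynomially many strings are then necessary for independent characters. Under the conditions of (b), $\exp(L^{\varepsilon-o(1)})$ strings are necessary. Hence the leading term $\log_cL$ in (3) is optimal.

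## 6 Conclusion

We showed that a regular pattern can be recovered in linear time from nonempty random substitutions when its inner constants satisfy (3), and either $c>2$ or those constants are aperiodic. The length condition is optimal in its leading term. The base of the error probability is optimal in the aperiodic case, and for general constants when $c\ge3$ and $r\ge2$.

For the remaining values in Setting I, the optimal base lies between $\max\{2/c-1/c^2,\,1/(c-1)\}$ and $\theta$, and we have not determined it in general. Unlike the algorithm of [5], ours uses the value of $c$. The constants $D$ and $K$ are large, and we have made no experiments. Reducing these constants, adapting to an unknown $c$, and allowing occasional empty substitutions are left for future work.
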